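# On Bypassing the Squared Momentum to Simplify the Convex Analysis of SET-Adam

Claude

*Autonomous unpublished manuscript*

**Abstract**—The standard convex analyses of Adam-type optimizers pass through a weighted sum of squared first momenta, which a separate lemma converts into a sum of squared gradients. We prove the convergence theorem of Zhang for SET-Adam without forming that sum. The gradient and the past momentum are placed on opposite sides of the update expression before it is squared. The squared momentum then has a favourable sign and is discarded, and each of the three remaining terms is bounded directly. The proof uses no auxiliary lemma and covers the bias correction of the first momentum, which the original derivation leaves out. Under the same assumptions, it gives a bound that is termwise no larger than the original one.

## I. Introduction

Adam [1] and its variants, such as AMSGrad [2], AdaBound [3] and AdaBelief [4], minimise a function $f:\mathbb R^d\to\mathbb R$ by following a moving average of its gradients with one stepsize per coordinate. With $\boldsymbol g_t=\nabla f(\boldsymbol\theta_{t-1})$, an unconstrained iteration takes the form

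$$
\boldsymbol m_t=\beta_{1t}\boldsymbol m_{t-1}+(1-\beta_{1t})\boldsymbol g_t,\qquad
\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\frac{\eta_t\boldsymbol m_t}{b_t\tilde{\boldsymbol w}_t}, \tag{1}
$$

where $b_t$ corrects the bias of the first momentum $\boldsymbol m_t$ and the positive vector $\tilde{\boldsymbol w}_t$ depends on the method. Zhang [5] introduced SET-Adam, which builds $\tilde{\boldsymbol w}_t$ layer by layer as in Algorithm 1, and gave a convergence theorem for convex $f$.

> **Algorithm 1: SET-Adam [5]**
>
> **Input:** $\boldsymbol\theta_0$, $\{\beta_{1t}\}$, $\{b_t\}$, $\{\eta_t\}$, $\beta_2\in[0,1)$, $\tau\in[0,1)$, $\epsilon>0$. Set $\boldsymbol m_0=\boldsymbol v_0=\boldsymbol 0$.
>
> For $t=1,\ldots,T$:
> 1. $\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\boldsymbol g_t^2$.
> 2. For each layer $l$, $\;\boldsymbol w_{l,t}=\sqrt{\cos^2(\angle\boldsymbol v_{l,t}\boldsymbol 1_l)\,\boldsymbol v_{l,t}/(1-\beta_2^t)+\epsilon}$.
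> 3. For each layer $l$, $\;\tilde{\boldsymbol w}_{l,t}=\boldsymbol w_{l,t}-\tau\min_i\boldsymbol w_{l,t}[i]$.
> 4. Compute $\boldsymbol m_t$ and $\boldsymbol\theta_t$ by (1).

The proof in [5] follows the template of [1], [2], [4]. It expands a weighted distance to the optimum, splits a momentum cross term by Young's inequality, and shifts indices to collect a sum of the type

$$
\sum_{t=1}^T\eta_t\big\|\tilde{\boldsymbol w}_t^{-1/2}\boldsymbol m_t\big\|_2^2 . \tag{2}
$$

This sum is bounded by a lemma whose derivation is referred to [4]. Tran and Le [6] and Savarese [7] repaired errors in earlier uses of the template while keeping its structure. The simplest alternative we know of, and the closest work to ours, is that of Alacaoglu, Malitsky, Mertikopoulos and Cevher [8]. They replace the splitting step by a decomposition lemma, which allows constant momentum in AMSGrad and related methods. Their analysis also arrives at a sum of type (2) and needs a lemma to bound it.

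This paper makes three contributions.

(a) We give a short, self-contained proof of [5, Theorem 1] in which the sum (2) never arises.

(b) We keep the factor $b_t$ throughout. In [5] it is merged into $\eta_t$, but the subsequent calculation still uses $\eta_t=\eta/\sqrt t$ and therefore treats the case $b_t=1$.

(c) We obtain a sharper bound. One of its four terms disappears, two are divided by the dimension $d$, and the remaining one is divided by $(1+\beta_1)/(1-\beta_1)^2$.

**Notations**: Products, quotients and powers of vectors are elementwise, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. We write $\boldsymbol y[i]$ for the $i$th coordinate of $\boldsymbol y$ and $[T]$ for $\{1,\ldots,T\}$. The coordinates are partitioned into layers, and a subscript $l$ selects one layer. The symbol $\angle\boldsymbol v_{l,t}\boldsymbol 1_l$ is the angle between $\boldsymbol v_{l,t}$ and the all-one vector; its value is immaterial when $\boldsymbol v_{l,t}=\boldsymbol 0$.

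## II. Simplified Analysis of SET-Adam

We first explain the rearrangement behind the proof. We then fix the parameter schedules, state the theorem, and compare the argument with earlier ones.

### A. Motivation of separating the gradient from the past momentum

Consider a scalar step $x'=x-(g+e)$, where $g$ is the gradient and $e$ is the contribution of the past momentum. The quantity to be bounded is $gx$. Squaring the step as written gives

$$
2gx=x^2-x'^2+(g+e)^2-2ex ,
$$

and the term $(g+e)^2$ is the source of (2). Squaring the equivalent equation $x-g=x'+e$ gives

$$
2gx=x^2-x'^2+g^2-e^2-2ex' . \tag{3}
$$

The squared gradient required in the final bound now appears directly, and $-e^2$ can be dropped. In exchange, $e$ is paired with the new iterate. This costs nothing, because all the iterates are assumed to lie in the same ball.

### B. Parameter setup

Let $\eta_t=\eta/\sqrt t$ with $\eta>0$, and let $\beta_1,\lambda\in[0,1)$. The range of $\lambda$ is implicit in [5], whose proof sums $\sum_t t\lambda^{t-1}$. We require only that

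$$
\begin{aligned}
&\{\beta_{1t}\}\text{ is non-increasing, with } 0\le\beta_{1t}\le\beta_1\lambda^{t-1},\\
&\{b_t\}\text{ is non-decreasing, with } 1-\beta_1\le b_t\le1 .
\end{aligned} \tag{4}
$$

The first line covers the schedule $\beta_{1t}=\beta_1\lambda^t$ stated in [5], as well as $\beta_{1t}=\beta_1\lambda^{t-1}$. The second covers the factor $b_t=1-\beta_1^t$ of the original algorithm, its time-varying versions $1-\beta_{1t}^t$ and $1-\prod_{k=1}^t\beta_{1k}$, and $b_t=1$.

### C. Convergence analysis

**Theorem 1.** *Run Algorithm 1 for $T\ge1$ iterations with the parameters of Section II-B. Assume that*

- *(A1) $f$ is convex and differentiable, and $\|\boldsymbol g_t\|_\infty\le G_\infty\sqrt{1-\beta_2}$ for $t\in[T]$;*
- *(A2) the iterates $\boldsymbol\theta_0,\ldots,\boldsymbol\theta_T$ and a minimiser $\boldsymbol\theta^*$ have Euclidean norm at most $D$;*
- *(A3) $\tilde{\boldsymbol w}_1[i]\ge\cdots\ge\tilde{\boldsymbol w}_T[i]\ge\sqrt c>0$ for every $i\in[d]$.*

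*Put $\bar{\boldsymbol\theta}_T=\frac1T\sum_{t=0}^{T-1}\boldsymbol\theta_t$, $\;\boldsymbol g^2_{1:T}[i]=(\boldsymbol g_1[i]^2,\ldots,\boldsymbol g_T[i]^2)$ and $U=\dfrac{G_\infty+\sqrt\epsilon}{\eta(1-\beta_1)}$. Then*

$$
f(\bar{\boldsymbol\theta}_T)-f(\boldsymbol\theta^*)\le
\frac{2D^2U}{\sqrt T}
+\frac{\eta\sqrt{1+\log T}}{2\sqrt c\,(1-\beta_1)T}\sum_{i=1}^d\big\|\boldsymbol g^2_{1:T}[i]\big\|_2
+\frac{2D^2U\beta_1}{(1-\lambda)^2T}. \tag{5}
$$

*Proof.* The complete argument is in the Appendix. ∎

**Remark 1.** Theorem 1 contains [5, Theorem 1]. The assumptions there include (A1)–(A3), and in our notation the bound there is

$$
\frac{2D^2dU}{T}+\frac{2D^2dU}{\sqrt T}
+\frac{(1+\beta_1)\eta\sqrt{1+\log T}}{2\sqrt c\,(1-\beta_1)^3T}\sum_{i=1}^d\big\|\boldsymbol g^2_{1:T}[i]\big\|_2
+\frac{2D^2dU\beta_1}{(1-\lambda)^2T}. \tag{6}
$$

The first term of (6) is non-negative. The other three are the terms of (5) multiplied by $d$, $(1+\beta_1)/(1-\beta_1)^2$ and $d$, each of which is at least one. If (A2) is assumed only in the $l_\infty$ norm, applying Theorem 1 with radius $\sqrt d\,D$ still gives (6).

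**Remark 2.** As in [5], (A2) and the monotonicity in (A3) are hypotheses on the trajectory, and the bound relies on $\lambda<1$. We do not claim to remove these restrictions.

### D. Comparison with earlier analyses

Table I lists the steps in which the arguments differ. All three also use convexity, a summation by parts and the Cauchy–Schwarz inequality. The middle column describes the AMSGrad analysis of [8], which allows projections and constant momentum but has non-decreasing denominators.

**Table I.** Treatment of the first momentum.

| | Zhang [5] | Alacaoglu et al. [8] | This paper |
|---|---|---|---|
| Cross term | Young's inequality, index shift, geometric series | decomposition lemma, then Hölder's and Young's inequalities | norm bound, geometric series |
| Squared-momentum terms to collect | two | three | none |
| Lemma for the sum (2) | needed | needed | not needed |
| Bias factor $b_t$ | dropped | absent | included |

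The individual tools we use are known. Decaying gradient errors are a classical subject; see Schmidt, Le Roux and Bach [9] and the references there. The inequality obtained from (3) is an instance of the one-step bound for composite mirror descent of Duchi et al. [10], with a linear function as the composite term. The summation by parts is that of Zinkevich [11]. Expressing $\boldsymbol m_{t-1}$ through the previous displacement appears in [8, Section 3.1], where it leads back to (2). The upper bound on $\tilde{\boldsymbol w}_t$ and the series $\sum_t t\lambda^{t-1}$ are used as in [5]. Our contribution is the observation that treating the past momentum as the composite term eliminates (2) while retaining the gradient-dependent bound.

## III. Conclusions

The convergence theorem for SET-Adam follows from squaring one rearrangement of its update expression. The rearrangement removes the need to estimate squared momenta, and the resulting proof includes the bias correction and improves the constants. The layerwise operations enter only through an upper bound on $\tilde{\boldsymbol w}_t$. The same proof therefore applies to any iteration (1) whose denominators obey that bound and (A3).

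## Appendix: Proof of Theorem 1

Define

$$
\boldsymbol x_t=\boldsymbol\theta_t-\boldsymbol\theta^*,\qquad
s_t=b_t\sqrt t,\qquad
\boldsymbol u_t=\frac{\tilde{\boldsymbol w}_t}{\eta(1-\beta_{1t})},\qquad
\boldsymbol e_t=\frac{\beta_{1t}\boldsymbol m_{t-1}}{1-\beta_{1t}} .
$$

Since $\boldsymbol v_t/(1-\beta_2^t)$ is a convex combination of $\boldsymbol g_1^2,\ldots,\boldsymbol g_t^2$, (A1) gives $\tilde{\boldsymbol w}_t[i]\le\boldsymbol w_t[i]\le G_\infty+\sqrt\epsilon$. Hence, by (4) and (A3), each $\boldsymbol u_t[i]$ lies in $[\sqrt c/\eta,\,U]$ and is non-increasing in $t$, while $s_t$ is increasing. By (A2), $\|\boldsymbol x_t\|_2\le2D$.

The update (1) reads

$$
s_t\boldsymbol u_t\boldsymbol x_{t-1}-\boldsymbol g_t=s_t\boldsymbol u_t\boldsymbol x_t+\boldsymbol e_t .
$$

Square both sides elementwise, drop $\boldsymbol e_t^2\ge0$, divide by $s_t\boldsymbol u_t$ and add up the coordinates:

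$$
2\langle\boldsymbol g_t,\boldsymbol x_{t-1}\rangle\le
\underbrace{s_t\langle\boldsymbol u_t,\boldsymbol x_{t-1}^2-\boldsymbol x_t^2\rangle}_{A_t}
+\underbrace{\sum_{i=1}^d\frac{\boldsymbol g_t[i]^2}{s_t\boldsymbol u_t[i]}}_{B_t}
+\underbrace{\big(-2\langle\boldsymbol e_t,\boldsymbol x_t\rangle\big)}_{C_t}. \tag{7}
$$

*First term.* Put $V_t=\langle\boldsymbol u_t,\boldsymbol x_{t-1}^2\rangle\le4D^2U$ for $t\in[T]$, and $V_{T+1}=s_0=0$. As $\boldsymbol u_t$ is positive and non-increasing, $\langle\boldsymbol u_t,\boldsymbol x_t^2\rangle\ge V_{t+1}$. Thus

$$
\sum_{t=1}^TA_t\le\sum_{t=1}^Ts_t(V_t-V_{t+1})=\sum_{t=1}^T(s_t-s_{t-1})V_t\le4D^2U\sqrt T. \tag{8}
$$

*Second term.* We have $s_t\boldsymbol u_t[i]\ge(1-\beta_1)\sqrt{ct}/\eta$. The Cauchy–Schwarz inequality in $t$ and $\sum_{t=1}^T1/t\le1+\log T$ give

$$
\sum_{t=1}^TB_t\le\frac{\eta\sqrt{1+\log T}}{\sqrt c\,(1-\beta_1)}\sum_{i=1}^d\big\|\boldsymbol g_{1:T}^2[i]\big\|_2 . \tag{9}
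$$

*Third term.* We have $\boldsymbol m_0=\boldsymbol 0$, and (1) gives $\boldsymbol m_{t-1}=s_{t-1}\tilde{\boldsymbol w}_{t-1}(\boldsymbol\theta_{t-2}-\boldsymbol\theta_{t-1})/\eta$ for $t\ge2$. Hence $\|\boldsymbol e_t\|_2\le2DU\beta_{1t}\sqrt{t-1}$. Since $2\sqrt{t-1}\le t$,

$$
\sum_{t=1}^TC_t\le4D\sum_{t=1}^T\|\boldsymbol e_t\|_2\le4D^2U\beta_1\sum_{t=1}^\infty t\lambda^{t-1}=\frac{4D^2U\beta_1}{(1-\lambda)^2}. \tag{10}
$$

By convexity,

$$
f(\bar{\boldsymbol\theta}_T)-f(\boldsymbol\theta^*)\le\frac1T\sum_{t=1}^T\big(f(\boldsymbol\theta_{t-1})-f(\boldsymbol\theta^*)\big)\le\frac1T\sum_{t=1}^T\langle\boldsymbol g_t,\boldsymbol x_{t-1}\rangle .
$$

By (7), the right side is at most the sum of the bounds (8)–(10) divided by $2T$, which is (5). ∎
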